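\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{From classical to free convolution by one recursion: a short proof for the rank one HCIZ at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mergny and Potters used the rank one Harish-Chandra--Itzykson--Zuber integral in the regime $N\beta/2\to c$ to build a convolution that is classical as $c\to0$ and free as $c\to\infty$. We give a short, self-contained proof of this result in their setting of compactly supported measures. One integration by parts gives an exact equation between the Stieltjes transform and the $c$-cumulants. It is the classical moment-cumulant recursion at $c=0$ and the definition of the $R$-transform at $c=\infty$, so neither partitions nor saddle points are needed. The moments converge at rates $O(c)$ and $O(1/c)$. Separately, we prove by the maximum principle the compactly supported case of Mergny's recent theorem that this convolution preserves positivity. It follows that both limits also hold weakly.
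\end{abstract}

\section{Introduction}

The spectrum of a sum of two large self-adjoint matrices depends on the relative position of their eigenvectors. If the two bases differ by a uniform random permutation, it is described by the classical convolution $\mu*\nu$ of the two spectral measures. If they differ by a uniform random rotation, it is described by the free convolution $\mu\boxplus\nu$. The first operation adds classical cumulants. For compactly supported measures, the second adds free cumulants \cite{Voi}, which are the numbers $r_n$ determined by
\begin{equation}\label{free}
z=\frac1{\G(z)}+\sum_{n\ge1}r_n\,\G(z)^{n-1},\qquad
\G(z):=\sum_{k\ge0}m_k\,z^{-k-1}.
\end{equation}
Here the $m_k$ are the moments, $\G$ is the \emph{Stieltjes transform}, and $\sum_n r_nt^{n-1}$ is the \emph{$R$-transform}.

After the interpolations of Nica \cite{Nica} and of Benaych-Georges and L\'evy \cite{BL}, Mergny and Potters \cite{MP} found a path between these two operations in the rank one Harish-Chandra--Itzykson--Zuber (HCIZ) integral $\I^{(\beta)}_{\bm a}(t)$, recalled in Section \ref{sec:hciz}. To state their result, we call any real sequence $(m_k)_{k\ge0}$ with $m_0=1$ a \emph{formal distribution}, and we identify a compactly supported probability measure with its moments. Write $(s)_k=s(s+1)\cdots(s+k-1)$. For $c>0$, a formal distribution $\mu$ determines the formal series
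\begin{equation}\label{defUI}
U(z):=z^{-c}\exp\Big\{c\sum_{k\ge1}\frac{m_k}{k}z^{-k}\Big\}=:\sum_{k\ge0}g_k\,z^{-c-k},
\qquad
\I^{(c)}_\mu(t):=\sum_{k\ge0}\frac{g_k}{(c)_k}\,t^k ,
\end{equation}
and the \emph{$c$-cumulants} $\kappa_n=\kappa_n^{(c)}(\mu)$, normalized as in \cite{MP}:
\begin{equation}\label{defkappa}
\log\I^{(c)}_\mu(t)=:\sum_{n\ge1}\frac{\kappa_n}{(c+1)_{n-1}}\,\frac{t^n}{n}.
\end{equation}
The main result of \cite{MP} is the following, to which we have added rates. Powers and logarithms of complex numbers are principal throughout.

\begin{theorem}\label{main}
Let $c>0$, and let $\mu,\nu$ be compactly supported probability measures on $\R$.
\begin{enumerate}
\item[(i)] There is a unique compactly supported probability measure $\M_{c,\mu}$, the Markov--Krein transform of $\mu$, such that
\begin{equation}\label{MK}
\int\frac{\M_{c,\mu}(dx)}{(z-x)^c}=\exp\Big\{-c\int\log(z-x)\,\mu(dx)\Big\}\qquad(\Im z>0).
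\end{equation}
It is carried by the convex hull of the support of $\mu$. Suppose that $N\beta_N/2\to c$, and that the vectors $\bm a=\bm a^{(N)}\in\R^N$ have uniformly bounded entries and satisfy $\frac1N\sum_j\delta_{a_j}\to\mu$ weakly. Then, locally uniformly in $t\in\mathbb C$,
\[
\I^{(\beta_N)}_{\bm a}(t)\longrightarrow\I^{(c)}_\mu(t)=\int e^{tx}\,\M_{c,\mu}(dx).
\]
\item[(ii)] There is a unique formal distribution $\mu\oplus_c\nu$ such that $\I^{(c)}_{\mu\oplus_c\nu}=\I^{(c)}_\mu\,\I^{(c)}_\nu$, which is the moment generating function of $\M_{c,\mu}*\M_{c,\nu}$. The $c$-cumulants are additive under $\oplus_c$. Each $\kappa_k$ equals $m_k$ plus a polynomial in $m_1,\dots,m_{k-1}$, and is homogeneous of weight $k$ when $m_j$ has weight $j$.
\item[(iii)] For every $k$,
\[
m_k(\mu\oplus_c\nu)=
\begin{cases}
m_k(\mu*\nu)+O(c)&\text{as }c\to0,\\
m_k(\mu\boxplus\nu)+O(1/c)&\text{as }c\to\infty.
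\end{cases}
\]
\end{enumerate}
\end{theorem}

The difficulty lies in (iii). As $c\to\infty$ the measure $\M_{c,\mu}$ collapses to a point, so freeness has to be recovered from cumulants that tend to zero. In \cite{MP} the two limits are stated, and the cumulants are worked out to order five. Benaych-Georges, Cuenca and Gorin \cite[Sections 6--8]{BCG} proved the limits in the sense of moments. They establish a moment-cumulant formula as a weighted sum over set partitions, match it with generating functions, and take limits of the weights. The parallel statement for the finite free convolution of Marcus \cite{Marcus} has been proved with set partitions by Arizmendi and Perales \cite{AP}, and with Laplace and Legendre transforms by Arizmendi and Fujie \cite{AF}.

In this note we replace these arguments by a single equation, $z\G-1=\sum_{n\ge1}\kappa_n\G_n$. Here $\G_1=\G$, and each $\G_n$ produces the next one by the rule in Table \ref{tab}. The rule for general $c$ is a convex combination of the classical and the free rules, which makes the interpolation visible.

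\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|c|}
\hline
 & Classical ($c=0$) & High temperature & Free ($c=\infty$)\\
\hline
Convolution & $*$ & $\oplus_c$ & $\boxplus$\\
$\G_{n+1}$ & $-\G_n'/n$ & $(c\,\G\G_n-\G_n')/(c+n)$ & $\G\G_n$\\
\hline
\end{tabular}
\caption{The recursion behind the three convolutions.}\label{tab}
\end{table}

The equation comes from the cumulant expansion of $\E[Xf(X)]$, a standard tool in Stein's method \cite{Barbour} and in random matrix theory \cite{KKP}. A similar computation gives the differential equation of Appell polynomials \cite{HR}. Our contribution is to apply the expansion to the Markov--Krein transform with $f(x)=(z-x)^{-c-1}$, whose derivatives cancel the normalization in \eqref{defkappa} exactly. For (i) we claim no novelty: the argument is the classical computation of Dirichlet means, see \cite{CR,Kerov,FF}. Zhang \cite{Zhang} has obtained versions of (i) for unbounded supports.

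Whether $\mu\oplus_c\nu$ is a true measure was left open in \cite{MP} and \cite{BCG}. Mergny \cite{Mergny} recently proved that it is, for all measures with a finite logarithmic moment. His proof rests on the convolution theorem of Ruscheweyh and Salinas for universally prestarlike functions \cite{RS}. Theorem \ref{main} does not need this fact. We nevertheless include a direct proof of the compactly supported case, since it turns (iii) into a statement about measures.

\begin{theorem}\label{pos}
Let $c>0$, and let $\mu$ and $\nu$ be probability measures carried by bounded intervals $[a_-,a_+]$ and $[b_-,b_+]$. Then $\mu\oplus_c\nu$ is a probability measure carried by $[a_-+b_-,a_++b_+]$. It converges weakly to $\mu*\nu$ as $c\to0$ and to $\mu\boxplus\nu$ as $c\to\infty$.
\end{theorem}

Section \ref{sec:hciz} recalls the rank one HCIZ integral, and Section \ref{sec:ht} takes its high temperature limit. Section \ref{sec:conv} completes the proof of Theorem \ref{main} and deduces the central and Poisson limit theorems in the sense of moments. Section \ref{sec:pos} proves Theorem \ref{pos}.

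\section{The rank one HCIZ integral as a moment generating function}\label{sec:hciz}

For $\beta>0$ and $\bm a\in\R^N$, the rank one HCIZ integral is
\[
\I^{(\beta)}_{\bm a}(t):=\E\,e^{tX},\qquad X=\sum_{j=1}^Nd_ja_j,
\]
where $(d_j)$ has the Dirichlet law with all parameters equal to $\beta/2$. For $\beta=1,2,4$, the $d_j$ are the squared moduli of the entries of a uniform real, complex or quaternionic unit vector, so this is the usual spherical integral.

More generally, let $(d_j)$ have positive parameters $\alpha_j$ with sum $c$. Its moments are $\E\prod_jd_j^{k_j}=\prod_j(\alpha_j)_{k_j}/(c)_k$, where $k=\sum_jk_j$. The multinomial theorem then gives
\begin{equation}\label{dir}
\frac{(c)_k}{k!}\,\E X^k=\sum_{k_1+\dots+k_N=k}\ \prod_j\frac{(\alpha_j)_{k_j}}{k_j!}a_j^{k_j}
=[t^k]\prod_j(1-a_jt)^{-\alpha_j}=g_k ,
\end{equation}
where $g_k$ is the coefficient in \eqref{defUI} for the measure $\sum_j(\alpha_j/c)\delta_{a_j}$.

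\paragraph{Remark:} With $\alpha_j=\beta/2$, this shows that $\I^{(\beta)}_{\bm a}(t)=\sum_kg_kt^k/(N\beta/2)_k$. This is the Jack polynomial series that \cite{MP} takes as its starting point, so the two definitions agree.

\section{The limit $N\beta/2\to c$ and the Markov--Krein transform}\label{sec:ht}

We prove (i). Let $c_N\to c>0$, and let $\mu_N\to\mu$ weakly, where the $\mu_N$ are finitely supported probability measures on a fixed compact interval $J$. Such a sequence exists for any $J$ that carries $\mu$. Let $X_N$ be the variable of \eqref{dir} associated with $c_N$ and $\mu_N$. It takes values in $J$.

Since $g_k$ is a polynomial in $c,m_1,\dots,m_k$, the moments of $X_N$ converge. Hence $X_N$ converges in law to a variable $X$ with values in $J$ and with moments
\begin{equation}\label{mom}
\E X^k=\frac{k!\,g_k}{(c)_k},
\end{equation}
where $g_k$ now refers to $c$ and $\mu$. By uniform boundedness, $\E e^{tX_N}\to\E e^{tX}=\I^{(c)}_\mu(t)$ locally uniformly. The choice $c_N=N\beta_N/2$ and $\mu_N=\frac1N\sum_j\delta_{a_j}$ gives the limit of the HCIZ integral.

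For large $z$, the right side of \eqref{MK} is $U(z)$. For any bounded $X$, the binomial series gives $\E(z-X)^{-c}=\sum_k\frac{(c)_k}{k!}\E X^k\,z^{-c-k}$. By analytic continuation, the law of $X$ therefore satisfies \eqref{MK} if and only if \eqref{mom} holds. This gives both existence and uniqueness of $\M_{c,\mu}$. \qed

\section{The $c$-convolution}\label{sec:conv}

\subsection{An equation for the $c$-cumulants}

Let $\mu$ be any formal distribution and let $c>0$. We use \eqref{mom} to define $\E$ as a linear functional on polynomials in $X$, and we apply it to series coefficient by coefficient. Then $\E e^{tX}=\I^{(c)}_\mu(t)$. Put
\[
U_n:=\E(z-X)^{-c-n}\in z^{-c-n}\,\R[[1/z]],\qquad \G_n:=U_n/U .
\]
We have $U_0=U$ by the binomial series, $U'=-c\,\G U$ by \eqref{defUI}, and $U_n'=-(c+n)U_{n+1}$.

Differentiating \eqref{defkappa} gives $\E[Xe^{tX}]=\sum_{n\ge1}\frac{\kappa_n}{(c+1)_{n-1}}\,\E[t^{n-1}e^{tX}]$. Comparing powers of $t$, we obtain for every polynomial $f$ the integration by parts formula
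\[
\E[Xf(X)]=\sum_{n\ge1}\frac{\kappa_n}{(c+1)_{n-1}}\,\E f^{(n-1)}(X).
\]
Apply it to $f(x)=(z-x)^{-c-1}$, one power of $z$ at a time. Since $f^{(n-1)}(x)=(c+1)_{n-1}(z-x)^{-c-n}$, the result is $zU_1-U_0=\sum_{n\ge1}\kappa_nU_n$. Now divide by $U$. The quotient rule gives $\G_n'=c\,\G\G_n-(c+n)\G_{n+1}$, and in particular $\G_1=\G$ because $\G_0=1$. Thus
\begin{equation}\label{key}
\boxed{\;z\G-1=\sum_{n\ge1}\kappa_n\,\G_n,\qquad \G_1=\G,\qquad \G_{n+1}=\frac{c\,\G\,\G_n-\G_n'}{c+n}.\;}
\end{equation}

\subsection{Construction of $\oplus_c$ and its two limits}

Let $\mathcal A$ be the ring of real rational functions of $c$ with no pole in $[0,\infty]$. For $n\ge1$ it contains $c/(c+n)$ and $1/(c+n)$. By induction on $n$, we therefore have $\G_n=z^{-n}(1+\sum_{j\ge1}P_{n,j}z^{-j})$, where $P_{n,j}\in\mathcal A[m_1,\dots,m_j]$ is homogeneous of weight $j$. The coefficient of $z^{-k}$ in \eqref{key} reads
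\begin{equation}\label{tri}
m_k=\kappa_k+\sum_{n=1}^{k-1}\kappa_n\,P_{n,k-n}.
\end{equation}
This triangular system can be solved in either direction without any division. So the map from moments to $c$-cumulants is a bijection. Both the map and its inverse are given by weight-homogeneous polynomials with coefficients in $\mathcal A$, with leading terms $m_k$ and $\kappa_k$ respectively. Multiplying the series $\I^{(c)}$ means adding the $c$-cumulants, and (ii) follows.

Since the coefficients lie in $\mathcal A$, we may evaluate them at the two endpoints.
\begin{itemize}
\item At $c=\infty$ the recursion gives $\G_n=\G^n$. Then \eqref{key} is \eqref{free} multiplied by $\G$, so the $\kappa_n$ are the free cumulants.
\item At $c=0$ it gives $\G_n=(-1)^{n-1}\G^{(n-1)}/(n-1)!=\sum_{j\ge0}\binom{n+j-1}{n-1}m_jz^{-n-j}$. Then \eqref{tri} is the recursion $m_k=\sum_{n=1}^k\binom{k-1}{n-1}\kappa_nm_{k-n}$, which defines the classical cumulants.
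\end{itemize}
We compute $m_k(\mu\oplus_c\nu)$ by passing to cumulants, adding them, and passing back. As a function of $c$, it is therefore an element of $\mathcal A$, with value $m_k(\mu*\nu)$ at $0$ and value $m_k(\mu\boxplus\nu)$ at $\infty$. A rational function differs from a finite value at $0$ by $O(c)$, and from a finite value at $\infty$ by $O(1/c)$. This proves (iii) and completes the proof of Theorem \ref{main}. \qed

\paragraph{Remark:} The other properties of $\oplus_c$ listed in \cite{MP} follow at once. It is commutative and associative, since it adds cumulants. It adds means and variances, since $\kappa_1=m_1$ and $\kappa_2=m_2-m_1^2$. Convolution with $\delta_x$ is translation by $x$, since \eqref{MK} is compatible with translations. It preserves symmetry, since by homogeneity the odd moments all vanish exactly when the odd cumulants do.

As a check on \eqref{key}, take $m_1=0$. Then $\G_2=z^{-2}+\frac{2c+3}{c+1}m_2z^{-4}+\cdots$, and we recover the formula $\kappa_4=m_4-\frac{2c+3}{c+1}m_2^2$ of \cite{MP}.

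\subsection{Central and Poisson limit theorems}

By \eqref{tri}, convergence of all moments is equivalent to convergence of all $c$-cumulants. Both limit theorems below are meant in this sense, with $c$ fixed.

\paragraph{Central limit:} Let $\mu$ be compactly supported, with mean $0$ and variance $1$. Its $T$-fold $c$-convolution, dilated by $T^{-1/2}$, has cumulants $T^{1-k/2}\kappa_k\to\delta_{k,2}$. The limit has $\I^{(c)}(t)=e^{t^2/(2c+2)}$. It is thus the \emph{$c$-Gaussian} of \cite{MP}, whose Markov--Krein transform is the centered Gaussian of variance $1/(c+1)$.

\paragraph{Poisson limit:} Let $a,\lambda>0$. The measure $(1-\lambda/T)\delta_0+(\lambda/T)\delta_a$ has $m_k=\lambda a^k/T$ for $k\ge1$. By (ii), $\kappa_k=\lambda a^k/T+O(T^{-2})$. The cumulants of its $T$-fold $c$-convolution therefore tend to $\lambda a^k$. The limit is the \emph{$c$-Poisson} distribution of \cite{MP}, for which \eqref{defkappa} gives $\log\I^{(c)}(t)=a\lambda t\;{}_2F_2(1,1;2,c+1;at)$.

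\section{Positivity}\label{sec:pos}

This section proves Theorem \ref{pos}. It combines the Euler--Poisson--Darboux equations satisfied by Dirichlet averages \cite{Carlson} with the first-contact argument of Jack \cite{Jack}. Let $\D$ be the open unit disc and put $h(x)=(1+x)/(1-x)$. Then $\Re h>0$ in $\D$, and $\Re h=0$ on the unit circle away from $1$. We will also use
\begin{equation}\label{h}
h(x)+h(y)=\frac{2(1-xy)}{(1-x)(1-y)} .
\end{equation}

\subsection{From the diagonal to the polydisc}

Let $\alpha_1,\dots,\alpha_n>0$, and let $\sigma$ be a finite complex measure on the unit circle. For $u\in\D^n$ put
\[
F(u)=\int\prod_{j=1}^n(1-u_j\zeta)^{-\alpha_j}\,\sigma(d\zeta),\qquad
\phi_j=\frac{\partial_jF}{\alpha_jF},\qquad
w_j=\frac{\phi_j}{1+u_j\phi_j},
\]
so that $\phi_j=w_j/(1-u_jw_j)$. Call $u$ \emph{good} if $F(u)\ne0$ and $|\phi_j|<|1+u_j\phi_j|$ for all $j$. The second condition says that every $w_j$ lies in $\D$.

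\begin{lemma}
If every diagonal point $(s,\dots,s)$ with $s\in\D$ is good, then every point of $\D^n$ is good.
\end{lemma}

\begin{proof}
For $j\ne l$, the integrand satisfies $(u_l-u_j)\partial_l\partial_jF=\alpha_j\partial_lF-\alpha_l\partial_jF$, and hence so does $F$. It follows that $(u_l-u_j)\partial_j\phi_l=\alpha_j[\phi_l(1+u_j\phi_j)-\phi_j(1+u_l\phi_l)]$. Since $\partial_jw_l=\partial_j\phi_l/(1+u_l\phi_l)^2$, this becomes
\begin{equation}\label{epd}
(u_l-u_j)\,\partial_jw_l=\alpha_j\,(w_l-w_j)\,\frac{1-u_lw_l}{1-u_jw_j}.
\end{equation}

The good points form an open set containing $0$. Let $r>0$ be the largest radius such that all points of $(r\D)^n$ are good, and suppose that $r<1$. On $(r\D)^n$ we have $|\phi_j|\le1/(1-r)$. So $\log|F|$ is bounded there, and $F$ has no zero on the closure $K$. By continuity, $|\phi_j|\le|1+u_j\phi_j|$ on $K$, which forces $1+u_j\phi_j\ne0$. Thus the $w_j$ are holomorphic near $K$, and $|w_j|\le1$ on $K$.

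Since $r$ is maximal, there is an index $l$ such that $|w_l|=1$ at some point of $K$. By the maximum principle in $u_l$, we may also require $|u_l|=r$. Among such points, choose $u$ with as many coordinates equal to $u_l$ as possible. Diagonal points are good, so $u_j\ne u_l$ for some $j$. As a function of its $j$-th variable alone, $w_l$ is not constant, since otherwise we could replace $u_j$ by $u_l$. Hence $|u_j|=r$, and
\[
\tau:=\frac{u_j\,\partial_jw_l(u)}{w_l(u)}\quad\text{is real and strictly positive.}
\]
Indeed, in the $j$-th variable, the nonconstant harmonic function $\Re(w_l/w_l(u))$ attains its maximum over the closed disc at the boundary point $u_j$. Its tangential derivative vanishes there, and its outward derivative is positive by Hopf's lemma.

At this point put $p=u_lw_l$, $q=u_jw_l$ and $v=w_j/w_l$. Then $|p|=|q|=r$, $p\ne q$ and $|v|\le1$. Equation \eqref{epd} reads
\[
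\tau\,\frac{p-q}{q}=\alpha_j\frac{(1-v)(1-p)}{1-qv},
\]
so $v\ne1$. Using \eqref{h}, we rewrite it as
\[
\frac{\tau}{\alpha_j}\big(h(q)+h(v)\big)=\frac{2q(1-p)}{(p-q)(1-q)}=h(q/p)-h(q).
\]
The left side has positive real part. The right side has negative real part, because $|q/p|=1$. This contradiction shows that $r=1$.
\end{proof}

\subsection{The $c$-convolution is a probability measure}

If $\mu$ is a point mass, then $\mu\oplus_c\nu$ is a translate of $\nu$, so assume that it is not. Suppose first that $\nu=\sum_{j=1}^n(\alpha_j/c)\delta_{b_j}$ is finitely supported. Let $X\sim\M_{c,\mu}$ and $Y\sim\M_{c,\nu}$ be independent. Applying \eqref{MK} to $\nu$ at the point $z-X$ gives
\[
V(z):=\E(z-X-Y)^{-c}=\E\prod_j(z-b_j-X)^{-\alpha_j}\qquad(\Im z>0).
\]
By (ii), the expansion of $V$ at infinity is the series $U$ of $\mu\oplus_c\nu$. So the expansion of $-V'/(cV)$ is the series $\G$ of $\mu\oplus_c\nu$.

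The map $s\mapsto\ii h(s)$ sends $\D$ onto the upper half-plane. For real $x$, put $\zeta(x)=(x+\ii)/(x-\ii)$, a point of the unit circle. Then
\[
\log(\ii h(s)-x)=\log(\ii-x)+\log(1-s\zeta(x))-\log(1-s)\qquad(s\in\D),
\]
because both sides have the same exponential, are continuous in $s$, and agree at $s=0$. Define $u_j\in\D$ by $z-b_j=\ii h(u_j)$. We obtain
\[
V(z)=F(u)\prod_j(1-u_j)^{\alpha_j},\qquad
F(u):=\E\Big[(\ii-X)^{-c}\prod_j(1-u_j\zeta(X))^{-\alpha_j}\Big].
\]

This $F$ has the form required by the Lemma. On the diagonal, \eqref{MK} for $\mu$ shows that $F(s,\dots,s)$ is a nonzero constant times $\exp\{-c\int\log(1-s\zeta(x))\,\mu(dx)\}$. Also on the diagonal, $\partial_jF/\alpha_j$ equals $c^{-1}\frac{d}{ds}F(s,\dots,s)$ for every $j$. Hence
\[
\phi_j(s,\dots,s)=\int\frac{\zeta(x)}{1-s\zeta(x)}\,\mu(dx).
\]
The map $w\mapsto w/(1-sw)$ sends $\D$ onto an open disc. The integral is an average of boundary points of that disc, not all equal, so it lies inside the disc. Diagonal points are therefore good, and by the Lemma so are all points.

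It follows that $V$ has no zero in the upper half-plane. Using $du_j/dz=(1-u_j)^2/(2\ii)$ and \eqref{h}, we find
\[
-\frac{V'(z)}{V(z)}=\sum_j\alpha_j\Big(\frac1{1-u_j}-\frac{w_j}{1-u_jw_j}\Big)\frac{(1-u_j)^2}{2\ii}
=\sum_j\frac{\alpha_j}{\ii\,\big(h(u_j)+h(w_j)\big)},
\]
which has negative imaginary part. So $-V'/(cV)$ is a holomorphic map from the upper to the lower half-plane that is asymptotic to $1/z$ at infinity. By Nevanlinna's representation theorem, it equals $\int(z-x)^{-1}\rho(dx)$ for a probability measure $\rho$.

The same function equals $\E(z-X-Y)^{-c-1}/\E(z-X-Y)^{-c}$. This ratio extends continuously, with real values, to real $z$ outside $[a_-+b_-,a_++b_+]$. By Stieltjes inversion, $\rho$ is carried by that interval. Comparing expansions at infinity gives $\rho=\mu\oplus_c\nu$.

A general $\nu$ is a weak limit of finitely supported probability measures $\nu_N$ on $[b_-,b_+]$. The moments of $\mu\oplus_c\nu_N$ are polynomials in those of $\nu_N$, so they converge to the moments of $\mu\oplus_c\nu$. On a fixed compact interval, convergence of moments implies weak convergence to a probability measure, which proves the first claim. The interval does not depend on $c$, so the same fact turns (iii) into weak convergence. \qed

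\section{Conclusion and open questions}

For compactly supported measures, the passage from classical to free convolution found in \cite{MP} reduces to equation \eqref{key}, whose recursion mixes a derivative and a multiplication by $\G$. Positivity reduces to the maximum principle for \eqref{epd}. We close with two questions.
\begin{itemize}
\item Equation \eqref{key} is an identity of formal series. Is there an analytic version for the measures with only a logarithmic moment that are treated in \cite{Mergny}?
\item A multiplicative $c$-convolution is also constructed in \cite{Mergny}. Does a recursion like \eqref{key} connect it with the $S$-transform?
\end{itemize}

\end{document}
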